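# A short proof of the Hammersley–Clifford theorem for mixed Markov models

Claude

*Autonomous unpublished manuscript*

**A mixed Markov model is a graphical model in which some variables are pointers, so that the variables entering an interaction depend on the configuration. Fridman [Fridman, A. (2003) *Proc. Natl. Acad. Sci. USA* 100, 8092–8096] proved that a positive distribution is a mixed Markov model exactly when it has a certain local Markov property. The graph and the state spaces are finite, and each pointer is either nil or aimed at a node that is not a pointer. We give a short, self-contained proof of this theorem in the same generality. It subtracts indicator functions from the logarithm of the distribution, one at a time, until nothing is left. It uses no Möbius inversion, and its main steps treat pointers and ordinary variables alike. Under the same assumptions, it also yields a pairwise Markov property and the exact number of free parameters of the model.**

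The Hammersley–Clifford theorem says that a positive distribution on a finite graph factors over the cliques exactly when each variable depends on the others only through its neighbors (1–3). Mumford (4) proposed models in which node-valued *address variables* create additional, temporary neighbors. Fridman (5) extended the theorem to these *mixed Markov models*.

The proof in ref. 5, the only one we know for mixed models, applies the Möbius inversion formula, as Grimmett (3) did for Markov fields. It expands the distribution into alternating products indexed by all sets of nodes. It then shows that every nontrivial product determines a clique, arguing separately for pairs of nodes that include an address node and for pairs that do not, with four possibilities for the latter. Finally, it shows that each such product belongs to exactly one clique, and regroups the expansion accordingly.

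A small example suggests that less is needed. Take two binary variables $X_i,X_j$, a pointer $X_a$ with values $i$, $j$, or nil, and no edges. Write configurations as $(x_i,x_j,x_a)$. In $(1,1,i)$, nothing points to $j$, so the Markov property allows us to switch off $X_j$ and $X_a$ separately:

$$P(1,1,i)=\frac{P(1,0,i)\,P(1,1,\mathrm{nil})}{P(1,0,\mathrm{nil})}.$$

This probability is therefore forced by those of smaller configurations. In $(1,0,i)$, on the other hand, every variable that is switched on is visible from the single node $a$. A factor at $a$ can adjust its probability without changing the relative probabilities of smaller configurations.

In any mixed model, every configuration is of one of these two kinds. This reduces the hard half of the theorem to a short elimination. A single formula for the Markov boundary removes the case analysis, and the easy half of the theorem keeps the elimination going.

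The argument owes two ideas to earlier work. The reference configuration and the set of nodes that we call *roots* are Fridman's (the roots are his $D\setminus D_*$). Induction on the size of a configuration, driven by a four-term identity, was used by Ripley and Kelly (6) for point processes. The closest form of it that we know is due to Kahle and Sullivant (ref. 7, Section 6). They treat binary fields supported on a natural distributive lattice, and the maximal elements of an order ideal play the part of our roots. For ordinary Markov fields, see also the linear-algebraic account of Speed (8) and the short proof of Borkar (9). Refs. 6–9 do not concern address variables, and we use no result from them or from ref. 5.

## Definition

Let $G$ be a finite undirected graph whose node set is the disjoint union of a set $I$ of *regular nodes* and a set $A$ of *address nodes*. Each regular variable $X_i$ has a finite set of states. The states of an address variable $X_a$ form a subset of $I\cup\{\mathrm{nil}\}$ containing nil. A *configuration* $\mathbf{x}$ assigns a state to every node, and a distribution is *positive* if every configuration has positive probability.

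If $x_a=i$, we say that $a$ *points to* $i$ and that $i$ is the *target* of $a$. An address node is never a target. The *reach* of a set of nodes $C$ is $C$ together with its targets:

$$C[\mathbf{x}]=C\cup\{x_a: a\in C\cap A,\ x_a\neq\mathrm{nil}\}.$$

If $\mathbf{x}$ and $\mathbf{y}$ agree on $C$, then $C[\mathbf{x}]=C[\mathbf{y}]$. A *clique* is a set of pairwise adjacent nodes, possibly empty.

***Definition 1:*** A *potential* on a clique $C$ is a real function $g$ such that $g(\mathbf{x})=g(\mathbf{y})$ whenever $\mathbf{x}$ and $\mathbf{y}$ agree on $C[\mathbf{x}]$.

The nonnegative potentials are the mixed interaction functions of ref. 5.

***Definition 2:*** A distribution $P$ is a *mixed Markov model* with graph $G$ if $P=\alpha\prod_C V_C$, where $\alpha$ is a constant, $C$ runs over the cliques, and $V_C$ is a nonnegative potential on $C$.

If $P$ is positive, so is every factor. The potentials on a given clique form a vector space containing the constants. Hence *a positive $P$ is a mixed Markov model if and only if $\log P$ is a sum of potentials.*

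## Markov Property

For a node $v$ and a configuration $\mathbf{x}$, let $B_v(\mathbf{x})$ consist of $v$ and its Markov boundary, as listed in ref. 5.

- For a regular node $i$, the boundary contains the neighbors of $i$, the nodes pointing to $i$, the neighbors of those nodes, and the targets of all of these.
- For an address node $a$, it contains the neighbors of $a$ and the targets of $a$ and of its neighbors.

Both lists are given by one formula:

$$B_v(\mathbf{x})=\bigcup\,\{\,C[\mathbf{x}] : C\text{ is a clique and } v\in C[\mathbf{x}]\,\}. \qquad [1]$$

Indeed, $v\in C[\mathbf{x}]$ means that $C$ contains $v$ or a node pointing to $v$. The cliques containing a node cover exactly that node and its neighbors, and passing to reaches adds the targets.

We say that a function $h$ is *determined by $B_v$* if $h(\mathbf{x})=h(\mathbf{y})$ whenever $\mathbf{x}$ and $\mathbf{y}$ agree on $B_v(\mathbf{x})\cup B_v(\mathbf{y})$. By Eq. **1**, such agreement forces $B_v(\mathbf{x})=B_v(\mathbf{y})$. The condition thus says that $h$ is a function only of which variables are on the list and what values they take.

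**Theorem 1 (Fridman).** *Let $P$ be a positive distribution on the configurations of $G$. Then $P$ is a mixed Markov model with graph $G$ if and only if*

(i) *for every regular node $i$, the local characteristic $P(x_i\mid\mathbf{x}\backslash x_i)$ is determined by $B_i$, and*

(ii) *for every address node $a$, the normalized local characteristic*

$$\frac{P(X_a=x_a\mid\mathbf{x}\backslash x_a)}{P(X_a=\mathrm{nil}\mid\mathbf{x}\backslash x_a)}$$

*is determined by $B_a$.*

The proof, given in the *Appendix*, uses the following notation. Fix a reference configuration $\mathbf{o}$ in which every address variable is nil. Let $\mathbf{x}^v$ be $\mathbf{x}$ with $x_v$ reset to $o_v$, and let $\mathbf{x}^{uv}=(\mathbf{x}^u)^v$. The *support* of $\mathbf{x}$ is the set of nodes where $\mathbf{x}$ differs from $\mathbf{o}$. The *roots* of $\mathbf{x}$ are the nodes of its support that are not targets in $\mathbf{x}$. Put

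$$\chi_{\mathbf{x}}(\mathbf{y})=\begin{cases}1&\text{if }\mathbf{y}\text{ agrees with }\mathbf{x}\text{ on the support of }\mathbf{x},\\0&\text{otherwise.}\end{cases}$$

The same proof gives two further descriptions of the positive mixed models.

**Theorem 2.** *Let $K$ be the set of configurations whose roots form a clique. For a positive distribution $P$, the following are equivalent.*

(a) *$P$ is a mixed Markov model with graph $G$.*

(b) *$P(\mathbf{x})P(\mathbf{x}^{uv})=P(\mathbf{x}^u)P(\mathbf{x}^v)$ whenever $u$ and $v$ are distinct nonadjacent nodes and neither is a target in $\mathbf{x}$.*

(c) *$\log P=\sum_{\mathbf{x}\in K}\theta_{\mathbf{x}}\chi_{\mathbf{x}}$ for some real numbers $\theta_{\mathbf{x}}$.*

*The coefficients in* (c) *are unique, and the positive mixed models with graph $G$ have exactly $|K|-1$ free parameters.*

## Examples

If there are no address nodes, the roots of a configuration are its whole support, and $B_v$ consists of $v$ and its neighbors. *Theorem 1* is then the Hammersley–Clifford theorem for finite state spaces.

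In the example from the introduction, take $\mathbf{o}=(0,0,\mathrm{nil})$. The set $K$ consists of the configurations with at most one root:

$$(0,0,\mathrm{nil}),\ (1,0,\mathrm{nil}),\ (0,1,\mathrm{nil}),\ (0,0,i),\ (1,0,i),\ (0,0,j),\ (0,1,j).$$

The positive models therefore have six free parameters. The probabilities of the other five configurations are forced by *Theorem 2*(b).

For a larger example, based on the two-template process of ref. 5, take $n$ binary regular nodes and two address nodes $a,b$ with all of $I\cup\{\mathrm{nil}\}$ as states. Let $\langle a,b\rangle$ be the only edge. One configuration has no root, $n$ have a single regular root, and $4n$ have a single address root. The root set $\{a,b\}$ occurs $2n$ times with a common target and $4n(n-1)$ times with different targets. The positive models thus have $4n^2+3n$ free parameters, although there are $(n+1)^2\,2^n$ configurations.

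## Conclusion

For positive distributions on a finite mixed graph with finite state spaces, the equivalence of locality and factorization rests on one dichotomy. If two roots of a configuration are nonadjacent, its probability is forced by those of smaller configurations. If the roots form a clique, its indicator is a potential on that clique. The same dichotomy identifies the free parameters of the model.

## Appendix: Proofs of Theorems

***Proof of Theorem 1:*** Put $\Delta_v f(\mathbf{x})=f(\mathbf{x})-f(\mathbf{x}^v)$. Call a real function $f$ *local* if $\Delta_v f$ is determined by $B_v$ for every node $v$. The local functions form a vector space.

Conditions (i) and (ii) say exactly that $\log P$ is local. To see this, let $r(\mathbf{x})=P(\mathbf{x})/P(\mathbf{x}^v)$, so that $\Delta_v\log P=\log r$. If $v$ is an address node, $r$ is the ratio in (ii). If $v$ is regular, its local characteristic $p$ satisfies

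$$r(\mathbf{x})=p(\mathbf{x})/p(\mathbf{x}^v),\qquad p(\mathbf{x})=r(\mathbf{x})\Big/\sum_{\mathbf{z}} r(\mathbf{z}),$$

where $\mathbf{z}$ runs over the configurations equal to $\mathbf{x}$ away from $v$. Changing a regular variable does not change $B_v$, so $p$ is determined by $B_v$ if and only if $r$ is. It remains to show that the local functions are the sums of potentials.

*Step 1: Potentials are local.* Let $g$ be a potential on $C$, and let $\mathbf{x},\mathbf{y}$ agree on $B_v(\mathbf{x})\cup B_v(\mathbf{y})$. If $v$ is in neither $C[\mathbf{x}]$ nor $C[\mathbf{y}]$, then $\Delta_v g$ vanishes at both $\mathbf{x}$ and $\mathbf{y}$. Otherwise, say $v\in C[\mathbf{x}]$. By Eq. **1**, $\mathbf{x}$ and $\mathbf{y}$ agree on $C[\mathbf{x}]$, and hence so do $\mathbf{x}^v$ and $\mathbf{y}^v$. Resetting creates no target, so $C[\mathbf{x}^v]\subseteq C[\mathbf{x}]$. Thus $g(\mathbf{x})=g(\mathbf{y})$ and $g(\mathbf{x}^v)=g(\mathbf{y}^v)$, which gives $\Delta_v g(\mathbf{x})=\Delta_v g(\mathbf{y})$.

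*Step 2: A four-term identity.* Let $f$ be local, and let $u,v$ be distinct nonadjacent nodes that are not targets in $\mathbf{x}$. They are not targets in $\mathbf{x}^v$ either. In both configurations, a clique reaching $u$ and $v$ would have to contain them, which is impossible. By Eq. **1**, $v\notin B_u(\mathbf{x})\cup B_u(\mathbf{x}^v)$. Hence $\Delta_u f(\mathbf{x})=\Delta_u f(\mathbf{x}^v)$, that is,

$$f(\mathbf{x})=f(\mathbf{x}^u)+f(\mathbf{x}^v)-f(\mathbf{x}^{uv}). \qquad [2]$$

*Step 3: Local functions are sums of potentials.* List the configurations in order of nondecreasing support size. Let $f\neq0$ be local, and let $\mathbf{x}$ be the first configuration with $f(\mathbf{x})\ne0$. Write $D$ for its support and $C$ for its set of roots.

The set $C$ is a clique. Otherwise Eq. **2** would apply to two nonadjacent roots. Its right side would vanish, since those three configurations have smaller support than $\mathbf{x}$.

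The function $\chi_{\mathbf{x}}$ is a potential on $C$. In fact, an address node that has a target in $\mathbf{x}$ lies in $D$ and is not itself a target, so it is a root. Hence $C\subseteq D\subseteq C[\mathbf{x}]$. If $\mathbf{y}$ differs from $\mathbf{x}$ on $C$, then $\chi_{\mathbf{x}}(\mathbf{y})=0$. If not, then $D\subseteq C[\mathbf{x}]=C[\mathbf{y}]$. Either way, the values of $\mathbf{y}$ on $C[\mathbf{y}]$ determine $\chi_{\mathbf{x}}(\mathbf{y})$.

By Step 1, $f-f(\mathbf{x})\chi_{\mathbf{x}}$ is again local. It vanishes at $\mathbf{x}$. It also vanishes at all earlier configurations, because $\chi_{\mathbf{x}}(\mathbf{y})=1$ implies that $\mathbf{y}=\mathbf{x}$ or that $\mathbf{y}$ has strictly larger support. The list is finite, so repeating the subtraction reduces $f$ to zero. Thus $f$ is a sum of potentials. □

***Proof of Theorem 2:*** Condition (b) is Eq. **2** for $f=\log P$, so (a) implies (b) by Steps 1 and 2. Step 3 uses locality only through Eq. **2**, which is linear and holds for every potential. It therefore applies to any $f$ satisfying Eq. **2**. It subtracts only multiples of $\chi_{\mathbf{x}}$ with $\mathbf{x}\in K$, so (b) implies (c). Step 3 also shows that $\chi_{\mathbf{x}}$ is a potential whenever the roots of $\mathbf{x}$ form a clique, so (c) implies (a).

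Each $\chi_{\mathbf{x}}$ equals 1 at $\mathbf{x}$ and 0 at all earlier configurations. These functions are therefore linearly independent, and the coefficients in (c) are unique. Finally, $\mathbf{o}\in K$ and $\chi_{\mathbf{o}}=1$. The other $|K|-1$ coefficients may be chosen arbitrarily, and normalization then fixes $\theta_{\mathbf{o}}$. □

---

1. Hammersley, J. M. & Clifford, P. (1971) *Markov Fields on Finite Graphs and Lattices*, unpublished manuscript.
2. Besag, J. (1974) *J. R. Stat. Soc. B* **36,** 192–236.
3. Grimmett, G. R. (1973) *Bull. Lond. Math. Soc.* **5,** 81–84.
4. Mumford, D. (1996) in *ICIAM 95*, eds. Kirchgässner, K., Mahrenholtz, O. & Mennicken, R. (Akademie Verlag, Berlin), pp. 233–256.
5. Fridman, A. (2003) *Proc. Natl. Acad. Sci. USA* **100,** 8092–8096.
6. Ripley, B. D. & Kelly, F. P. (1977) *J. Lond. Math. Soc.* **15,** 188–192.
7. Kahle, T. & Sullivant, S. (2024) *Lattice Supported Distributions and Graphical Models*, arXiv:2411.03139.
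8. Speed, T. P. (1978) *A Note on Nearest-Neighbour Gibbs and Markov Probabilities*, Preprint No. 12 (Inst. of Mathematical Statistics, Univ. of Copenhagen).
9. Borkar, V. S., *A Simple Proof of the Hammersley–Clifford Theorem*, *Applicationes Mathematicae*, Online First version.
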